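# The Worst-Case Growth Rate for Learning with Smooth Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathscr H$-consistency bounds of the usual smooth surrogate losses grow like $\sqrt\epsilon$ near zero, and no smooth strongly convex surrogate does better. This paper determines how much worse a consistent surrogate can do. With two or three classes, every consistent, smooth, strongly convex loss has a square-root rate. With four or more classes, this fails even for quadratic losses of condition number at most three, however their scores are decoded. We prove matching upper and lower bounds on the failure. The worst rate of a consistent quadratic loss with $n\ge4$ classes and $d$ scores is $\epsilon^{1/N}$, where $N^{1/(n-2)}=\Theta(d/n)$, and $N=2^{\Theta(n)}$ when $d=n$. The exponents that occur are exactly the rationals in $(0,\frac12]$, and recognizing the square-root case is coNP-hard. For infinitely differentiable losses, the rate can be arbitrarily slow even with $n$ scores and a consistent argmax prediction. Finally, we show that exact surrogate minimizers attain the slow rates of quadratic losses, as a function of the minimizability gap.

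## 1 Introduction

A classifier is usually trained with one loss and judged by another. Consistency guarantees that exact minimization of the surrogate loss also minimizes the zero-one loss. Since minimization is never exact, we also need to know how a small surrogate error converts into classification error. Does a loss that is easy to optimize always convert well?

Excess error bounds quantify this conversion for the family of all measurable functions (Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007). The $\mathscr H$-consistency bounds of Awasthi et al. (2022) do so for a given hypothesis set $\mathscr H$. They control the zero-one estimation error by $\Gamma(\epsilon)$, where $\epsilon$ is the surrogate estimation error plus a *minimizability gap*. The behavior of $\Gamma$ near zero is the *growth rate* of the bound.

Frongillo and Waggoner (2021) proved that consistent polyhedral losses have a linear rate, while smooth and locally strongly convex losses must have $\Gamma(\epsilon)=\Omega(\sqrt\epsilon)$. Mao, Mohri and Zhong (2024) proved the matching bound $O(\sqrt\epsilon)$ for smooth margin-based, comp-sum and constrained losses under mild conditions. They described the square-root rate as universal. In their analysis, the number of classes affects only the constant factor, and minimizability gaps become the main basis for comparing losses.

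Later work showed that a smooth loss can be *faster* than square-root if it gives up strong convexity (Cao et al., 2025; Mohri and Zhong, 2026). For strongly convex differentiable losses, Khurana et al. (2025) gave a qualitative characterization of consistency. These results leave open the other direction. Does the square-root guarantee extend to every consistent, smooth, strongly convex loss? If not, how slow can the rate be?

**Our results.** We first characterize the best rate of any smooth strongly convex loss up to constants (Section 3). We deduce that the square-root rate is universal for two and three classes (Section 4).

For $n\ge4$ classes, it fails in the simplest setting (Section 5). Consider the quadratic losses
$$\ell(u,y)=\tfrac12(u-c_y)^\top A_y(u-c_y),\qquad u\in\mathbb R^d,\quad A_y\succ0. \tag{1}$$
We construct a consistent loss of this form, with $\frac12I\preceq A_y\preceq\frac32I$ and $d=4(n-2)$, whose best possible bound is
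$$\Gamma(\epsilon)=\Theta\big(\epsilon^{1/(2^{n-1}+2)}\big).$$
The effect is visible at constant error levels. With ten classes, a surrogate excess error below $10^{-464}$ is compatible with a zero-one excess error of $1/8$, under every decoding rule.

Our main theorem determines the worst case. If $\epsilon^{1/N(n,d)}$ is the slowest rate among consistent losses of the form (1), then for $n\ge4$ and $d\ge n-1$,
$$\max\Big\{2^{\lfloor n/4\rfloor},\ \big(\tfrac d{4n}\big)^{n-2}\Big\}\ \le\ N(n,d)\ \le\ 64^n\big\lceil\tfrac dn\big\rceil^{n-2}.$$
Thus the number of classes enters the *exponent* of the bound. We also identify all possible exponents, show that no efficient test recognizes the square-root case unless P = NP, and give arbitrarily slow examples with the argmax prediction. Section 6 draws the consequences for minimizability gaps.

Our losses treat the classes asymmetrically and lie outside the three families of Mao et al. (2024). They do not contradict the theorems of that paper, but limit how far those theorems can be extended. Appendix A discusses related work and the origin of the tools we use.

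## 2 Preliminaries

**Notation and definitions.** Let $\mathscr X$ be an input space with at least two points and measurable singletons. Let $\mathscr Y=\{1,\dots,n\}$, and let $\Delta^n$ be the probability simplex, with vertices $e_1,\dots,e_n$. A *mode* of $p\in\Delta^n$ is a label of maximal probability. The zero-one regret of label $j$ is $R(j,p)=\max_yp_y-p_j$. Unmarked norms are Euclidean. The constants $c,C>0$, and those in asymptotic statements about a given loss, may depend on that loss.

A hypothesis is a measurable map $h\colon\mathscr X\to\mathbb R^d$. It predicts $\psi(h(x))$, where the *link* $\psi\colon\mathbb R^d\to\mathscr Y$ is a measurable surjection. The standard example is $d=n$ and $\psi=\operatorname{argmax}$. A hypothesis set $\mathscr H$ is *complete* if $\{h(x):h\in\mathscr H\}=\mathbb R^d$ for all $x$. The symmetric and complete sets of Mao et al. (2024) have this property.

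For a surrogate $\ell\colon\mathbb R^d\times\mathscr Y\to\mathbb R_+$, the conditional error and conditional regret are
$$\mathscr C(u,p)=\sum_yp_y\ell(u,y),\qquad\Delta\mathscr C(u,p)=\mathscr C(u,p)-\inf_v\mathscr C(v,p).$$
Given a distribution with conditional probability vector $p(x)$, write $\mathscr E_\ell(h)$ for the expected loss and $\mathscr E^*_\ell(\mathscr H)$ for its infimum over $\mathscr H$. The minimizability gap is
$$\mathscr M_\ell(\mathscr H)=\mathscr E_\ell^*(\mathscr H)-\mathbb E_x\Big[\inf_{h\in\mathscr H}\mathscr C(h(x),p(x))\Big].$$
The subscript $0\text{-}1$ denotes the same quantities for the loss $1_{\psi(h(x))\ne y}$.

**Well-conditioned losses.** We call $\ell$ *well-conditioned* if every $\ell(\cdot,y)$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, for some $0<\mu\le L$. Let $u^*(p)$ be the minimizer of $\mathscr C(\cdot,p)$. Let $g(u,p)=\sum_yp_y\nabla\ell(u,y)$, which is linear in $p$. We use the standard inequalities
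$$\mu\|u-u^*(p)\|\le\|g(u,p)\|,\qquad\frac{\|g(u,p)\|^2}{2L}\le\Delta\mathscr C(u,p)\le\frac{\|g(u,p)\|^2}{2\mu}. \tag{2}$$
The first shows that $u^*$ is continuous, and hence bounded. A *quadratic loss* is one of the form (1). All our constructions have $\mu=\frac12$ and $L=\frac32$.

## 3 $\mathscr H$-consistency bounds

An $\mathscr H$-consistency bound is an inequality
$$\mathscr E_{0\text{-}1}(h)-\mathscr E^*_{0\text{-}1}(\mathscr H)+\mathscr M_{0\text{-}1}(\mathscr H)\le\Gamma\big(\mathscr E_\ell(h)-\mathscr E^*_\ell(\mathscr H)+\mathscr M_\ell(\mathscr H)\big) \tag{3}$$
valid for all $h\in\mathscr H$ and all distributions, with $\Gamma$ concave and non-decreasing. For complete $\mathscr H$, the left side equals $\mathbb E_x[R(\psi(h(x)),p(x))]$ and the argument of $\Gamma$ equals $\mathbb E_x[\Delta\mathscr C(h(x),p(x))]$. The bound is therefore governed by the non-decreasing function
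$$\mathscr T_\psi(t)=\inf\{\Delta\mathscr C(u,p):R(\psi(u),p)\ge t\},\qquad 0<t\le1.$$
If $\mathscr T_\psi(t)\ge ct^\gamma$ with $\gamma\ge1$, Jensen's inequality gives (3) with $\Gamma(\epsilon)=(\epsilon/c)^{1/\gamma}$. Conversely, distributions with a single input show that any valid $\Gamma$ has $\Gamma(\epsilon)\ge t$ whenever $\epsilon>\mathscr T_\psi(t)$.

We call $(\ell,\psi)$ *consistent* if $\mathscr T_\psi>0$, and $\ell$ consistent if this holds for some link. For well-conditioned losses, this is Bayes-consistency. Indeed, positivity gives $\mathbb E[R]\le t+\mathbb E[\Delta\mathscr C]/\mathscr T_\psi(t)$ for every $t$. If instead $\mathscr T_\psi(t)=0$, then (2) and compactness give $p$, $j$ and a sequence $u_i$ with
$$u_i\to u^*(p),\qquad\psi(u_i)=j,\qquad R(j,p)\ge t, \tag{4}$$
which violates Bayes-consistency.

**Definition (Growth exponent).** The growth exponent of a consistent loss is
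$$\gamma(\ell)=\inf\{\gamma\ge1:\ \mathscr T_\psi(t)=\Omega(t^\gamma)\text{ for some link }\psi\}.$$

A square-root rate corresponds to $\gamma(\ell)=2$. Since the definition uses the best link, a large exponent cannot be blamed on poor decoding.

One link is always optimal up to constants. The *plug-in link* $\psi_\ell$ solves the convex quadratic program $\min_{p\in\Delta^n}\|g(u,p)\|^2$ and returns a mode of a solution. We take the highest such label. This rule is measurable, because the set of $u$ for which a given label qualifies is closed. For cross-entropy, $g(u,p)=\operatorname{softmax}(u)-p$, so the plug-in link is the argmax.

Call $(q,p)\in\Delta^n\times\Delta^n$ a *$t$-pair* if $q$ has at least two modes and one of them, $j$, satisfies $R(j,p)\ge t$. The $t$-pairs form a non-empty compact set, and each satisfies $\|p-q\|_1\ge t$. Define
$$r(q,p)=\|g(u^*(q),p)\|,\qquad\rho(t)=\min\{r(q,p):(q,p)\text{ is a $t$-pair}\}.$$

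**Theorem 1 (Characterization of the growth rate).** *Let $\ell$ be well-conditioned. Then*
$$\mathscr T_{\psi_\ell}(t)\ge\frac{\mu^2}{8L^3}\rho(t)^2,\qquad\text{and}\qquad\mathscr T_\psi(t)\le\frac{\rho(t)^2}{2\mu}\ \text{ whenever $(\ell,\psi)$ is consistent}.$$
*In particular, $\ell$ is consistent if and only if $\rho>0$.*

*Proof.* Suppose $j=\psi_\ell(u)$ and $R(j,p)\ge t$. Let $\hat p$ be a solution of the quadratic program with mode $j$. Let $q$ be the last point of the segment from $\hat p$ to $p$ at which $j$ is a mode. Then $q$ has a second mode, so $(q,p)$ is a $t$-pair. By convexity of the norm, $\|g(u,q)\|\le\|g(u,p)\|$. Hence
$$\rho(t)\le\|g(u,p)\|+L\|u-u^*(q)\|\le\frac{2L}\mu\|g(u,p)\|,$$
and (2) gives the first inequality.

For the second, take a $t$-pair $(q,p)$ with label $j$. For $0<\epsilon<1$, the only mode of $q_\epsilon=(1-\epsilon)q+\epsilon e_j$ is $j$, so consistency forces $\psi(u^*(q_\epsilon))=j$. Thus $\mathscr T_\psi(t)\le r(q_\epsilon,p)^2/(2\mu)$. Let $\epsilon\to0$. ∎

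The last assertion is a form of the characterization of Khurana et al. (2025), and the perturbation $q_\epsilon$ follows their necessity argument. Taking $q$ uniform and $p=(1-t)q+te_1$ gives $\rho(t)=O(t)$. So $\gamma(\ell)\ge2$, as shown by Frongillo and Waggoner (2021).

## 4 Binary and three-class classification

With at most three classes, no structural assumption on the loss is needed.

**Theorem 2 (Upper and lower bound for at most three classes).** *If $n\le3$ and $\ell$ is well-conditioned and consistent, then $\mathscr T_{\psi_\ell}(t)=\Theta(t^2)$.*

*Proof.* Let $q$ have at least two modes. We claim that $v\mapsto g(u^*(q),v)$ is injective on vectors with coordinate sum zero.

Suppose that $v\ne0$ lies in its kernel. At most one coordinate of $q$ vanishes. So, after changing the sign of $v$ if needed, $p=q+\epsilon v\in\Delta^n$ for a small $\epsilon>0$. Since $r(q,p)=0$ and $\rho>0$, every mode of $q$ is a mode of $p$. Thus $v$ is constant on the modes of $q$. This is possible only if $n=3$ and, after relabeling, $q=(a,a,1-2a)$ and $v$ is a multiple of $(1,1,-2)$. But then $e_3-q$ is a multiple of $v$. Hence $r(q,e_3)=0$ and $\rho(1)=0$, a contradiction.

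The set of such $q$ is compact, so $r(q,p)=\|g(u^*(q),p-q)\|\ge c\|p-q\|_1$ uniformly. Therefore $\rho(t)=\Theta(t)$, and Theorem 1 applies. ∎

## 5 Multi-class classification

From now on, $n\ge4$.

### 5.1 Quadratic losses

For a quadratic loss, $\mathscr C(u,p)=\frac12u^\top A(p)u-b(p)^\top u$ up to a term independent of $u$, where $A$ and $b$ are affine on $\Delta^n$. Conversely, any such expression with $A(p)\succ0$ defines a quadratic loss, by $A_y=A(e_y)$ and $c_y=A_y^{-1}b(e_y)$. We build $\mathscr C$ as a sum of blocks on disjoint sets of scores.

A *plain block* for an affine map $\xi(p)$ is $\frac12\|v\|^2-\langle\xi(p),v\rangle$. Its minimizer is $\xi(p)$.

A *path* of length $k\ge1$ has scores $v_1,\dots,v_{k+1}$. Its parameters $(\xi,z,a,s)$ are real affine functions of $p$, with $|\xi|,|z|\le1$ on $\Delta^n$. With the convention $v_0=1$, it is the block
$$\frac12\sum_{i=1}^{k+1}v_i^2-\frac\xi4\sum_{i=1}^kv_{i-1}v_i-\frac z4v_kv_{k+1}+av_k-sv_{k+1}.$$
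Its Hessian has unit diagonal and off-diagonal absolute row sums at most $\frac12$, so its eigenvalues lie in $[\frac12,\frac32]$. The last two coordinates of its gradient are
$$g_k=v_k-\tfrac\xi4v_{k-1}-\tfrac z4v_{k+1}+a,\qquad g_{k+1}=v_{k+1}-\tfrac z4v_k-s. \tag{5}$$
Minimizing a path computes, up to bounded factors, the $k$th power of $\xi$.

**Lemma 3.** *There are functions $\beta_k,f_k$ on $[-1,1]$ with*
$$\tfrac12\le\beta_k\le1,\qquad|\xi/4|^k\le|f_k(\xi)|\le\tfrac12|\xi/2|^k,\qquad f_k\ge0\text{ on }[0,1],$$
*such that the minimizer of a path satisfies*
$$\beta_k(\xi)v_k=f_k(\xi)-a+\tfrac z4v_{k+1},\qquad v_{k+1}=\tfrac z4v_k+s.$$

*Proof.* Put $\beta_1=1$, $f_1=\xi/4$, $\beta_{i+1}=1-\xi^2/(16\beta_i)$ and $f_{i+1}=\xi f_i/(4\beta_i)$. The bounds follow by induction. Successive elimination turns the stationarity equations $v_i=\frac\xi4(v_{i-1}+v_{i+1})$, $i<k$, into $\beta_iv_i=f_i+\frac\xi4v_{i+1}$. Substituting into (5) gives the result. ∎

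We now use paths to almost hide one direction of the simplex from the scores. Let $m=n-2$, and take the affine coordinates
$$z=p_3-p_4,\qquad\xi_1=p_3+p_4,\qquad\xi_i=p_{i+3}\ \ (1<i<m),\qquad\xi_m=p_1-p_2-z. \tag{6}$$
They determine $p$, and $|z|\le\xi_1$. Changing $z$ with $\xi=(\xi_1,\dots,\xi_m)$ fixed changes $p_1-p_2$, and so can change the mode.

**Lemma 4.** *Let $\ell$ consist of a plain block for $\xi$ and of paths of lengths $k_i$ with parameters $(\lambda_i,z,a_i,0)$, where $\lambda_i$ and $a_i$ are affine functions of $\xi$. Define the defects $\delta_i=f_{k_i}(\lambda_i)-a_i$. Then:*

*(a) For all $p,q$, we have $r(q,p)\ge\|\xi(p)-\xi(q)\|$ and $r(q,p)\ge\frac14|z(p)-z(q)|\,\|\delta(q)\|_\infty$.*

*(b) If $\xi(p)=\xi(q)$ and $z(q)=0$, then $r(q,p)\le\frac12|z(p)|\,\|\delta(q)\|$.*

*Proof.* The plain block contributes $\xi(q)-\xi(p)$ to $g(u^*(q),p)$. In path $i$, write $k=k_i$. At $u^*(q)$, Lemma 3 gives $v_k=\delta_i(q)/(\beta_k-z(q)^2/16)$, so $|v_k|\ge|\delta_i(q)|$. By (5), the last gradient coordinate at $p$ is $\frac14(z(q)-z(p))v_k$. This proves (a).

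In case (b), $v_{k+1}=0$, so all other gradient coordinates are the same at $p$ as at $q$, and vanish. Moreover $|v_k|\le2|\delta_i(q)|$. ∎

The *chain loss* $\ell_{n,k}$ consists of a plain block for $\xi$ and $m$ paths of length $k$. Path $i$ has parameters $(\xi_i,z,\xi_{i+1},0)$, where $\xi_{m+1}=0$. This loss has $d=(n-2)(k+2)$ scores.

**Theorem 5 (Upper and lower bound for chain losses).** *Let $k\ge1$ and $\gamma=2k^{n-2}+2$. The loss $\ell=\ell_{n,k}$ is consistent, with $\mathscr T_{\psi_\ell}(t)=\Theta(t^\gamma)$. Moreover, for every link $\psi$,*
$$\mathscr T_\psi(t)\le t^\gamma\qquad\text{for all }0<t\le\tfrac18.$$

*Proof.* The defects are $\delta_i=f_k(\xi_i)-\xi_{i+1}$.

*Upper bound.* Set $\xi_1=2t$ and $\xi_{i+1}=f_k(\xi_i)$ for $i<m$. Then $0\le\xi_{i+1}\le\xi_i/4$. All defects vanish except $\delta_m=f_k(\xi_m)\le t^{k^m}$.

Let $q,p^+,p^-$ have these coordinates $\xi$ and $z=0,2t,-2t$, respectively. At each of them, $p_1+p_2\ge1-\frac43\xi_1\ge\frac23$ and $p_1-p_2=\xi_m+z$, where $0\le\xi_m\le t/2$. Hence all three are distributions.

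Every label has regret at least $t$ under $p^+$ or $p^-$. For labels $1$ and $2$, this follows from the value of $p_1-p_2$. Each other label has probability at most $\frac1{16}$ under one of $p^\pm$, while a mode has probability at least $\frac13$.

By Lemma 4(b) and (2), the single score vector $u^*(q)$ satisfies
$$\Delta\mathscr C(u^*(q),p^\pm)\le r(q,p^\pm)^2\le t^{2k^m+2}.$$
Whichever label $\psi$ assigns to $u^*(q)$, the upper bound follows.

*Lower bound.* Let $(q,p)$ be a $t$-pair. Write $r=r(q,p)$, $\dot z=z(p)-z(q)$ and $\bar\delta=\|\delta(q)\|_\infty\le2$. By Lemma 3, $|\xi_i(q)|\le4(|\xi_{i+1}(q)|+\bar\delta)^{1/k}$. Downward induction from $\xi_{m+1}=0$ gives
$$\bar\delta\ge c\,\xi_1(q)^{k^m}.$$
By (6) and Lemma 4(a), there is a constant $C_0$ such that
$$t\le\|p-q\|_1\le C_0(r+|\dot z|),\qquad|\dot z|\le2\xi_1(q)+r.$$
If $r<t/(4C_0)$, then both $|\dot z|$ and $\xi_1(q)$ are at least $t/(4C_0)$, and $r\ge\frac14|\dot z|\bar\delta\ge ct^{k^m+1}$. Otherwise the bound $r\ge ct^{k^m+1}$ is immediate. Theorem 1 completes the proof. ∎

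Four classes already produce every exponent that a quadratic loss can have.

**Theorem 6 (Exponents of quadratic losses).** *Fix $n\ge4$ and let $d$ vary. The growth exponents of consistent quadratic losses are exactly the rational numbers $\gamma\ge2$. Each such loss satisfies $\mathscr T_{\psi_\ell}(t)=\Theta(t^{\gamma(\ell)})$.*

**Proof sketch.** The exponent is rational because $\rho$ is semialgebraic. To obtain $2k/l$, we use two paths, of lengths $k\ge l$. At distance $\theta$ from a fixed hyperplane, the first reveals $z$ only at scale $\theta^k$. The second reveals $p_1-p_2$ only after adding a term of order $\theta^lz$. A regret of order $\theta^l$ can therefore hide behind a gradient of order $\theta^k$. The full proof is in Appendix B.

The extremal pairs in that proof give every class probability at least $1/(10n)$. Slow rates are thus not an effect of the boundary of the simplex.

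### 5.2 Dependency on the number of classes and scores

A consistent convex surrogate for the zero-one loss needs $d\ge n-1$ scores (Ramaswamy and Agarwal, 2016). For such $d$, let $N(n,d)$ be the supremum of $\gamma(\ell)$ over consistent quadratic losses with $n$ classes and $d$ scores.

**Theorem 7 (Upper and lower bound for the worst-case exponent).** *For all $n\ge4$ and $d\ge n-1$,*
$$\max\Big\{2^{\lfloor n/4\rfloor},\ \Big(\frac d{4n}\Big)^{n-2}\Big\}\ \le\ N(n,d)\ \le\ 64^n\Big\lceil\frac dn\Big\rceil^{n-2}.$$
*In particular, $N(n,d)^{1/(n-2)}=\Theta(d/n)$ with absolute constants. For fixed $n$, we have $N(n,d)=\Theta(d^{n-2})$. For $d=O(n)$, we have $N(n,d)=2^{\Theta(n)}$.*

**Proof sketch.** The second lower bound follows from Theorem 5. The first requires a construction with only $n-1$ scores. We encode a chain of squarings in the determinant of a square matrix that is affine in the scores (Appendix C).

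For the upper bound, we express $\rho(t)^2$ as a critical value of the Lagrangian
$$\|A(p)u-b(p)\|^2+\langle\nu,A(q)u-b(q)\rangle.$$
A dimension count gives a polynomial relation between $t$ and $\rho(t)^2$, and its degree in $t$ bounds the exponent. In the count, we give $q$ weight $1$, give $t,p,u$ weight $K=\lceil d/n\rceil$, and give $\nu$ weight $3K$. The $2d$ variables $(u,\nu)$ then contribute only a factor $e^{4d/(3K)}$. Each free coordinate of $q$ contributes $O(K)$, and there are at most $n-2$ of them because $q$ has two modes. The full proof is in Appendix D.

### 5.3 Recognizing a square-root rate

For the families of Mao et al. (2024), sign conditions on two derivatives certify the square-root rate. Unless P = NP, no efficiently checkable condition characterizes it among quadratic losses.

**Theorem 8.** *Given a quadratic loss with rational coefficients that is promised to be consistent, it is NP-hard to distinguish $\gamma(\ell)\ge4$ from $\gamma(\ell)=2$.*

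*Proof.* Take a Subset Sum instance with integers $w_1,\dots,w_J$ and target $S$. Put $n=J+4$ and $\kappa=1/(4J)$. Since $f_1(\xi)=\xi/4$ and $f_2(\xi)=\xi^2/16$, paths of length at most two in Lemma 4 realize the defects
$$\frac{\xi_1}4,\qquad\frac{\xi_{i+1}(\xi_{i+1}-\kappa)}{16}\quad(1\le i\le J),\qquad\sum_{i=1}^Jw_i\xi_{i+1}-\kappa S.$$
The resulting loss is computable in polynomial time.

If $r(q,p)=0$, Lemma 4(a) gives $\xi(p)=\xi(q)$, and either $z(p)=z(q)$ or $\xi_1=0$. Since $|z|\le\xi_1$, both cases imply $p=q$. The loss is therefore consistent.

If the instance has no solution, the defects have no common zero. By compactness, $\|\delta\|_\infty\ge c$ on $\Delta^n$. Lemma 4(a) then gives $\rho(t)=\Omega(t)$, so $\gamma(\ell)=2$.

Otherwise, encode a solution by $\xi_{i+1}\in\{0,\kappa\}$. Set $\xi_1=t\le\frac14$ and $\xi_m=0$, and define $q,p$ by $z(q)=0$ and $z(p)=t$. Labels $1$ and $2$ are modes of $q$, and $p_1-p_2=t$. Lemma 4(b) gives $\rho(t)\le t^2/8$, so $\gamma(\ell)\ge4$. ∎

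### 5.4 Smooth losses with the argmax link

The quadratic examples are decoded by the plug-in link. The next result uses the standard $n$ scores and the argmax, and shows that smoothness alone gives no rate at all.

**Theorem 9 (Arbitrarily slow rates).** *Let $n\ge4$, and let $\varphi\colon(0,1]\to(0,\infty)$ be non-decreasing. There is a $C^\infty$ loss on $\mathbb R^n$, with Hessians between $\frac12I$ and $\frac32I$, that is consistent with the argmax link and satisfies $\mathscr T_\psi(t)\le\varphi(t)$ for every link $\psi$ and all $0<t\le\frac18$.*

**Proof sketch.** We start from a squared loss and use the sum of the scores, which the argmax ignores, to record $1-p_1-p_2$. When this quantity is small, a perturbation shrinks $u_1-u_2$ by a factor that vanishes as fast as we wish. The sign of $u_1-u_2$ is preserved, and hence so is consistency. The full proof is in Appendix E.

## 6 Minimizability gaps

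For an exact surrogate minimizer, the right side of (3) is $\Gamma(\mathscr M_\ell(\mathscr H))$. The slow rates are attained in this case too, even when $\mathscr H$ contains a Bayes classifier.

**Theorem 10.** *Let $\ell$ be quadratic and $(\ell,\psi)$ consistent. For every sufficiently small $t>0$, there are a complete hypothesis set $\mathscr H$ and a distribution on two inputs such that the unique surrogate minimizer $h^*\in\mathscr H$ satisfies*
$$\mathscr E_{0\text{-}1}(h^*)-\mathscr E^*_{0\text{-}1}(\mathscr H)\ge\frac t2,\qquad\text{while}\qquad\mathscr M_{0\text{-}1}(\mathscr H)=0,\quad\mathscr M_\ell(\mathscr H)\le Ct^{\gamma(\ell)}.$$

*Proof.* Take a $t$-pair $(q,p)$ attaining $\rho(t)$. Choose $q_\epsilon$ as in Theorem 1, with $r(q_\epsilon,p)^2\le2\rho(t)^2$. Then $u=u^*(q_\epsilon)$ satisfies $R(\psi(u),p)\ge t$. Put $v=2(u^*(p)-u)$. By (2), $\|v\|=O(\rho(t))=O(t)$.

Let the input be uniform on $\{x_1,x_2\}$, with conditional distribution $p$ at both points. Let $\mathscr H$ consist of the hypotheses $h_w(x)=w+v1_{x=x_2}$, $w\in\mathbb R^d$. The function $\Delta\mathscr C(\cdot,p)$ is a positive definite quadratic form centered at $u^*(p)$. Hence $h^*=h_u$, and
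$$\mathscr M_\ell(\mathscr H)=\Delta\mathscr C(u,p)\le\rho(t)^2/\mu\le Ct^{\gamma(\ell)}$$
by Theorems 1 and 6. The zero-one excess error of $h^*$ is at least $t/2$.

Let $i$ be a mode of $p$. The link equals $i$ on $\{w:\Delta\mathscr C(w,e_i)<\mathscr T_\psi(1)\}$, which contains a ball around $c_i$ of radius independent of $t$. For small $t$, this ball contains $c_i+v$. Thus $h_{c_i}$ is a Bayes classifier, and the remaining claims follow. ∎

Gaps alone therefore cannot rank smooth losses. With ten classes, a gap $\mathscr M$ guarantees an error of $O(\mathscr M^{1/2})$ for cross-entropy, but permits an error of order $\mathscr M^{1/514}$ for $\ell_{10,2}$.

## 7 Conclusion

Consistency, smoothness and strong convexity imply a square-root growth rate exactly when there are at most three classes. Beyond that, the worst exponent among quadratic losses is exponential in the number of classes, and has degree $n-2$ in the number of scores. The square-root rate of the standard multi-class losses thus depends on their structure as well as on their smoothness.

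## Appendix A. Related work

Square-root guarantees are known for least-squares surrogates with a common Hessian (Osokin et al., 2017), and for surrogates whose regret is a Bregman divergence of a strongly convex potential (Nowak-Vila et al., 2019). The latter hypothesis concerns curvature in the *probabilities*. Our examples show that curvature in the *scores* cannot replace it. Bao and Takatsu (2024) show that proper losses cannot estimate probabilities at a rate faster than square-root.

The closest construction is Example 2 of Khurana et al. (2025). It is a quadratic loss with label-dependent Hessians whose minimizer map collapses a segment of the simplex, and they use it to separate indirect elicitation from calibration. Our losses remain consistent and *almost* collapse segments that cross a decision boundary. We know of no earlier determination of the growth exponents of consistent quadratic losses.

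Several algebraic ideas we use are classical. Chains $\xi_{i+1}=\xi_i^k$ are the standard extremal examples for the Łojasiewicz inequality (Solernó, 1991; Basu and Mohammad-Nezhad, 2022, Example 1). Appendix C writes a formula as a determinant, in the manner of Valiant (1979). Lemma 11 combines a dimension count for algebraic dependence, in the spirit of Perron's theorem (Perron, 1927), with the deformation approach to critical values (see Jeronimo et al., 2013).

Basu and Mohammad-Nezhad bound Łojasiewicz exponents by $(8D)^{2(k+7)}$, for $k$ variables and degree $D$. Here this gives $d^{O(n)}$ if the scores are eliminated, and $2^{O(d)}$ if they are kept. It does not give the sharp power $d^{n-2}$.

## Appendix B. Proof for rational exponents (Theorem 6)

For a consistent quadratic loss, $\rho$ is positive, and it is semialgebraic by the Tarski–Seidenberg theorem. By Puiseux expansion, a positive semialgebraic function on $(0,1]$ is $\Theta(t^a)$ near zero for some rational $a$ (see Bochnak et al., 1998). Theorem 1 and $\rho(t)=O(t)$ show that $\gamma(\ell)=2a\ge2$ and $\mathscr T_{\psi_\ell}(t)=\Theta(t^{2a})$.

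Conversely, fix integers $k\ge l\ge1$ and put
$$\xi=\tfrac45-p_1-p_2,\qquad z=p_3-p_4,\qquad s=p_1-p_2.$$
Use a plain block for $(\xi,p_5,\dots,p_n)$, a path $v$ of length $k$ with parameters $(\xi,z,0,0)$, and a path $w$ of length $l$ with parameters $(\xi,z,0,s)$. We show that $\rho(t)=\Theta(t^{k/l})$.

*Lower bound.* Let $(q,p)$ be a $t$-pair. We may assume $r=r(q,p)\le\frac1{20}$. Scores are evaluated at $u^*(q)$ and are uniformly bounded. We write $\xi$ for $\xi(q)$, and a dot denotes the value at $p$ minus the value at $q$.

The plain block gives $|\dot\xi|\le r$ and $|\dot p_y|\le r$ for $y\ge5$. By (5),
$$|\dot zv_k|\le4r,\qquad|\dot\xi w_{l-1}+\dot zw_{l+1}|\le4r,\qquad|\dot s+\tfrac14\dot zw_l|\le r.$$
Lemma 3 gives $|v_k|\ge|\xi/4|^k$ and $|w_l|\le|\xi|^l+|w_{l+1}|$. Hence $|\dot z||\xi|^k\le Cr$ and $|\dot zw_{l+1}|\le Cr$. Since $|\dot z|\le2$,
$$|\dot s|\le Cr+|\dot z||\xi|^l\le Cr+2\big(|\dot z||\xi|^k\big)^{l/k}\le Cr^{l/k}.$$

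If $|\xi|\ge\frac1{20}$, then $|\dot z|\le Cr$, so $t\le\|p-q\|_1\le Cr^{l/k}$. Otherwise both distributions give mass at least $\frac7{10}$ to $\{1,2\}$, and all their modes lie in this set. Then $s(q)=0$ and $t\le|s(p)|=|\dot s|\le Cr^{l/k}$. Thus $\rho(t)=\Omega(t^{k/l})$, and the loss is consistent.

*Upper bound.* For small $\theta>0$, define $q$ by $\xi=\theta$, $z=s=0$, and $q_y=1/(10n)$ for $y\ge5$. Its modes are $1$ and $2$, and $q_3=q_4\ge\frac1{20}$. At $u^*(q)$, Lemma 3 gives
$$v_{k+1}=w_{l+1}=0,\qquad v_k=\Theta(\theta^k),\qquad w_l=\Theta(\theta^l).$$
Define $p$ by changing $z$ to $\frac1{20}$ and $s$ to $-w_l/80$. Both distributions have all entries at least $1/(10n)$. By (5), the only non-zero coordinate of $g(u^*(q),p)$ is $-v_k/80$, while $R(1,p)=w_l/80$. Taking $\theta=Ct^{1/l}$ gives $\rho(t)=O(t^{k/l})$. ∎

## Appendix C. Proof of the lower bounds (Theorem 7)

Appending a score $v$ with loss $v^2/2$ does not change $\rho$, so $N(n,d)$ is non-decreasing in $d$. A plain block for $(p_1,\dots,p_{n-1})$ is consistent, so $N(n,d)\ge2$. This gives the first bound for $n\le6$ and the second for $d<4n$.

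For $d\ge4n$, take $k=\lfloor d/(n-2)\rfloor-2\ge d/n-3\ge d/(4n)$. The loss $\ell_{n,k}$ has at most $d$ scores, so Theorem 5 gives the second bound.

It remains to prove the first bound for $n\ge7$ and $d=n-1$. In this appendix, $m=\lfloor(n-3)/4\rfloor\ge1$.

**A matrix.** For $\xi\in\mathbb R^m$, put $\xi_i^+=\xi_{i+1}$ for $i<m$, $\xi_m^+=0$, and $\delta_i=\xi_i^+-\xi_i^2$. Let $M(\xi)$ be the square matrix of order $3m+1$ that maps $v=(v_0,(a_i,b_i,c_i)_{i\le m})$ to the vector with entries
$$a_i-\xi_iv_0,\qquad b_i-\xi_i^+v_0+\xi_ia_i,\qquad c_i-\xi_ib_i\quad(i\le m),\qquad\sum_i(\xi_i^+b_i-\xi_ic_i).$$
It is affine in $\xi$. The first $3m$ entries vanish exactly when
$$(a_i,b_i,c_i)=v_0(\xi_i,\delta_i,\xi_i\delta_i)\quad\text{for all }i. \tag{7}$$
In that case the last entry equals $v_0\sum_i\delta_i^2$. If all $\delta_i$ vanish, then $\xi_m=\dots=\xi_1=0$. Thus $M(\xi)$ is invertible whenever $\xi_1\ne0$.

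**The loss.** Split the labels into $\{1,2\}$, a set $Z$ of $3m+1$ labels indexing the columns of $M$, and a set $X$ of $n-3m-3\ge m$ labels. Let $o\in Z$ index the column of $v_0$.

The scores are $u=(w,\xi,\zeta)\in\mathbb R\times\mathbb R^{|X|}\times\mathbb R^{|Z|}$, so $d=n-1$. Regard $M$ as a function of the first $m$ coordinates of $\xi$, and put $M_i=\partial M/\partial\xi_i$. Define
$$B(p)_1=(p_X)_1+\|p_Z\|_1,\qquad B(p)_i=(p_X)_i-\frac1{4n}\quad(2\le i\le|X|).$$
Consider the conditional error
$$\tfrac12\|u\|^2-w(p_1-p_2-p_o)-\langle\xi,B(p)\rangle-\alpha\langle\zeta,M(\xi)p_Z\rangle.$$
For small $\alpha>0$, its Hessian lies between $\frac12I$ and $\frac32I$. Its minimizer is bounded uniformly in $p$ and $\alpha$, and is characterized by
$$w=p_1-p_2-p_o,\qquad\xi_i=B(p)_i+\alpha\langle\zeta,M_ip_Z\rangle,\qquad\zeta=\alpha M(\xi)p_Z. \tag{8}$$
Fix $\alpha$ so small that $|\alpha\langle\zeta,M_1p_Z\rangle|\le\frac12\|p_Z\|_1$ at every minimizer. Then $\xi_1\ge\frac12\|p_Z\|_1$.

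**Consistency.** If $\xi_1=0$, then $p_Z=0$. Otherwise $p_Z=\alpha^{-1}M(\xi)^{-1}\zeta$. In both cases $u^*(p)$ determines $p_Z$. By (8) and normalization, it then determines $p$. Hence $r(q,p)=0$ implies $p=q$, and the loss is consistent by Theorem 1.

**The exponent.** Let $t$ be small and $\theta=4nt$. Set $\xi_i=\theta^{2^{i-1}}$ for $i\le m$, and $\xi_i=0$ for $i>m$. Let $v$ satisfy (7) with $v_0=1$. Then $\|v\|_\infty=1$ and $\|M(\xi)v\|=\theta^{2^{m+1}}$. Put
$$q_Z=t\mathbf 1,\qquad p_Z=q_Z+tv,\qquad u=(-t,\ \xi,\ \alpha M(\xi)q_Z).$$
Complete both $q$ and $p$ by solving the equations for $w$ and $\xi$ in (8) at this $u$, together with normalization.

For both vectors, the entries in $Z$ are non-negative and sum to at most $\theta/2$. The first entry in $X$ lies in $[\theta/2-O(\theta^2),\theta+O(\theta^2)]$, and the others equal $1/(4n)+O(\theta)$. Labels $1$ and $2$ have total mass at least $\frac34-O(\theta)$, with $q_1=q_2$ and $p_1-p_2=t$. So $(q,p)$ is a $t$-pair for small $t$.

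All of (8) holds for $q$, so $u=u^*(q)$. Only the last equation fails for $p$, and $r(q,p)=\alpha t\theta^{2^{m+1}}$. Theorem 1 gives $\gamma(\ell)\ge2^{m+2}+2>2^{\lfloor n/4\rfloor}$. ∎

## Appendix D. Proof of the upper bound (Theorem 7)

Let $F(t,X)$ be a real polynomial, with $X\in\mathbb R^k$. We call $s$ a *stable critical value at $t$* if, for every sufficiently small $\lambda\in\mathbb R^k$, the function $X\mapsto F(t,X)-\langle\lambda,X\rangle$ has a critical value $s_\lambda$, with $s_\lambda\to s$ as $\lambda\to0$.

**Lemma 11.** *Give $t,X_1,\dots,X_k$ positive integer weights $w_0,\dots,w_k$. Suppose that $F$ has weighted degree at most $W$, an integer larger than every $w_i$. Then there is a non-zero polynomial $Q(t,s)$ that vanishes whenever $s$ is a stable critical value at $t$, and*
$$\deg_tQ\le\frac W{w_0}\prod_{i=1}^k\frac{W-w_i}{w_i}.$$

*Proof.* Put $F_i=\partial F/\partial X_i$ for $i\ge1$, and $F_0=F-\sum_iX_iF_i$. Their weighted degrees are at most $D_i=W-w_i$ and $D_0=W$. Let $D=\lfloor\prod_{i=0}^kD_i/w_i\rfloor$.

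Consider the products $t^jF_0^{b_0}\cdots F_k^{b_k}$ with $0\le j\le D$ and $\sum_ib_iD_i\le S$. They have weighted degree at most $S+Dw_0$. As $S\to\infty$, the number of index tuples $(j,b)$ and the dimension of the space of polynomials of that degree are asymptotic to
$$\frac{(D+1)S^{k+1}}{(k+1)!\prod_iD_i}\qquad\text{and}\qquad\frac{S^{k+1}}{(k+1)!\prod_iw_i},$$
respectively. The first has the larger leading coefficient, so the products are linearly dependent for large $S$. Hence $P(t,F_0,\dots,F_k)\equiv0$ for a non-zero polynomial $P$ with $\deg_tP\le D$.

At a critical point of $F-\langle\lambda,X\rangle$, we have $F_i=\lambda_i$ for $i\ge1$, and $F_0$ is the critical value. Thus $P(t,s_\lambda,\lambda)=0$. Choose $\lambda^0$ with $P(\cdot,\cdot,\lambda^0)\not\equiv0$, and write
$$P(t,s,\epsilon\lambda^0)=\epsilon^j\big(Q(t,s)+\epsilon Q_1(t,s,\epsilon)\big)$$
with polynomials $Q\not\equiv0$ and $Q_1$. Substitute $s=s_{\epsilon\lambda^0}$, divide by $\epsilon^j$, and let $\epsilon\to0$. ∎

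Now let $\ell$ be a consistent quadratic loss, so that $g(u,p)=A(p)u-b(p)$.

**Reduction to a face.** The set of $t$-pairs is the union, over labels $i\ne j$ and $j'\ne j$, of the polytopes
$$\{q\in\Delta^n:q_j=q_{j'}\ge q_y\ \text{for all }y\}\times\{p\in\Delta^n:p_i-p_j\ge t\}.$$
Fix $t\in(0,1)$. Among the faces of these polytopes that contain a point with $r=\rho(t)$, choose one of least dimension. Then $r>\rho(t)$ on its relative boundary, which may be empty.

The face is a product of two faces. The affine hull of the first has dimension at most $n-2$. That of the second is defined by normalization, some equations $p_y=0$, and possibly $p_i-p_j=t$. We discard the last equation if the others imply it. Otherwise it is linearly independent of them. The affine hull of the face therefore has a bijective parametrization
$$q=q^0+E\eta,\qquad p=p^0+tp^1+E'\theta,\qquad\eta\in\mathbb R^a,\ \theta\in\mathbb R^{a'},$$
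with $a\le n-2$ and $a'\le n-1$. The data $(q^0,E,p^0,p^1,E')$ can be taken from a finite list independent of $t$. For each member of the list, define the polynomial
$$F(t,\eta,\theta,u,\nu)=\|A(p)u-b(p)\|^2+\langle\nu,A(q)u-b(q)\rangle,\qquad u,\nu\in\mathbb R^d.$$

**Stability.** We claim that $\rho(t)^2$ is a stable critical value at $t$ of the polynomial attached to the chosen face. Given $\lambda=(\lambda_\eta,\lambda_\theta,\lambda_u,\lambda_\nu)$, minimize
$$\|A(p)u-b(p)\|^2-\langle\lambda_\eta,\eta\rangle-\langle\lambda_\theta,\theta\rangle-\langle\lambda_u,u\rangle$$
over $(q,p)$ in the face, subject to $A(q)u-b(q)=\lambda_\nu$.

The constraint gives $u=A(q)^{-1}(b(q)+\lambda_\nu)$. So, as $\lambda\to0$, the objective converges to $r(q,p)^2$ uniformly on the compact face. Its minimum $s_\lambda$ tends to $\rho(t)^2$, and is attained in the relative interior for small $\lambda$. The derivative of the constraint in $u$ is the invertible matrix $A(q)$, so a Lagrange multiplier $\nu$ exists. The point $X=(\eta,\theta,u,\nu)$ is then critical for $F-\langle\lambda,X\rangle$, with value $s_\lambda$. This proves the claim.

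**Degrees.** Let $K=\lceil d/n\rceil$. Give the coordinates of $\eta$ weight $1$, those of $t,\theta,u$ weight $K$, and those of $\nu$ weight $3K$. The two terms of $F$ have weighted degrees at most $4K$ and $4K+1$. Lemma 11, with $W=4K+1$, gives a polynomial $Q$ with
$$\deg_tQ\le\frac{4K+1}K\,(4K)^a\Big(\frac{3K+1}K\Big)^{a'}\Big(\frac{3K+1}K\cdot\frac{K+1}{3K}\Big)^d\le5\,(4K)^{n-2}\,4^{n-1}\,e^{4d/(3K)}.$$
Since $d/K\le n$ and $e^{4/3}<4$, this is at most $D^*=64^nK^{n-2}$.

**The exponent.** We now have finitely many non-zero polynomials $Q$, each of degree at most $D^*$ in $t$. For every $t\in(0,1)$, one of them satisfies $Q(t,\rho(t)^2)=0$. Since $\rho>0$, we may divide each $Q(t,s)$ by a power of $s$ and assume $Q(t,0)\not\equiv0$. As $\rho$ is bounded, for small $t$ we obtain
$$ct^{D^*}\le|Q(t,0)|=|Q(t,0)-Q(t,\rho(t)^2)|\le C\rho(t)^2.$$
Theorem 1 gives $\gamma(\ell)\le D^*$. ∎

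## Appendix E. Proof for the argmax link (Theorem 9)

**The loss.** Choose a $C^\infty$ function $G\ge0$ on $\mathbb R$ that vanishes only at $0$ and satisfies $G^2\le\varphi$ on $(0,1]$. For example, let $\chi_0\colon\mathbb R\to[0,1]$ be smooth and positive exactly on $(1,\infty)$. Take $G(t)=\sum_{k\ge1}\epsilon_k\chi_0(k^2t^2)$, where $0<\epsilon_k\le2^{-k}\sqrt{\varphi(1/k)}$ decreases fast enough for local convergence of all derivatives.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac18]$ and to $0$ on $[\frac16,\infty)$. Let $V_0$ be a smooth compactly supported function on $\mathbb R^3$ such that, on $[-2,2]^3$,
$$V_0(a',w',\xi)=\tfrac12\chi(\xi)\Big[\big(G(\xi)+w'^2-1\big)a'+\tfrac14w'\Big].$$
For a large constant $\Lambda$, write
$$a=u_1-u_2,\qquad w=u_3-u_4,\qquad\xi=\frac1\Lambda\sum_yu_y,\qquad V(u)=\Lambda V_0\Big(\frac a\Lambda,\frac w\Lambda,\xi\Big).$$
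Then $V$ is bounded, $\nabla V=O(1)$ and $\nabla^2V=O(1/\Lambda)$, uniformly in $u$. Put $c_y=e_y+\frac1n(\Lambda1_{y\ge3}-1)\mathbf 1$ and
$$\ell(u,y)=\tfrac12\|u-c_y\|^2-(1_{y=1}-1_{y=2})V(u)+\sup|V|.$$
For large $\Lambda$, the Hessians lie between $\frac12I$ and $\frac32I$.

**Consistency.** Write $s=p_1-p_2$, $z=p_3-p_4$, $\pi=1-p_1-p_2$ and $c(p)=\sum_yp_yc_y$. The minimizer satisfies $u=c(p)+s\nabla V(u)$. Thus $a,w=O(1)$ and $\xi=\pi+O(1/\Lambda)$. For large $\Lambda$, the formula for $V_0$ therefore applies near $u$ and gives
$$a=s\kappa,\qquad\kappa=1-\chi(\xi)+\chi(\xi)\Big(G(\xi)+\frac{w^2}{\Lambda^2}\Big),\qquad w=z+s\chi(\xi)\Big(\frac14+\frac{2aw}{\Lambda^2}\Big). \tag{9}$$
Moreover, $\xi=\pi$ if $a=w=0$. The vector $\nabla V$ is a combination of $e_1-e_2$, $e_3-e_4$ and $\mathbf 1$. Hence, after a common shift of the scores,
$$u_1+u_2=p_1+p_2,\qquad u_3+u_4=p_3+p_4,\qquad u_y=p_y\quad(y\ge5).$$

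We show that the maximal scores are exactly those of the modes of $p$. If $\xi\ge\frac16$, then (9) shows that the shifted vector equals $p$.

If $\xi<\frac16$, then $\pi\le\frac15$ and $|w|\le\pi+\frac13$ for large $\Lambda$. The shifted scores of labels $y\ge3$ are then at most $\frac15+\frac16<\frac25\le\max(u_1,u_2)$. So the maximal scores and the modes both lie in $\{1,2\}$, and it remains to compare the signs of $a$ and $s$. We have $\kappa\ge0$. If $\kappa=0$, then $\xi=w=a=0$. This gives $\pi=0$, hence $z=0$, and (9) yields $s=0$. Thus $a$ and $s$ always have the same sign.

If (4) held for the argmax link, then $j$ would be a maximal coordinate of $u^*(p)$ without being a mode of $p$. The argmax link is therefore consistent.

**The rate.** Let $t\le\frac18$. Define $p^\pm$, supported on $\{1,2,3,4\}$, by $\pi=t$, $s=\pm t$ and $z=-s/4$. Let $q$ be their midpoint and $u=c(q)$. At $u$ we have $a=w=0$ and $\xi=t$, so
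$$g(u,p^\pm)=-\frac{sG(t)}2(e_1-e_2)-\Big(\frac z2+\frac s8\Big)(e_3-e_4)=\mp\frac{tG(t)}2(e_1-e_2).$$
By (2), $\Delta\mathscr C(u,p^\pm)\le G(t)^2\le\varphi(t)$. Every label has regret at least $t$ under one of $p^\pm$. Hence $\mathscr T_\psi(t)\le\varphi(t)$ for every link $\psi$. ∎

## Appendix F. Future work

Theorem 7 does not identify the base of the exponential in $N(n,n)=2^{\Theta(n)}$. We also do not know whether a quadratic loss on $n$ scores can have a growth exponent above two when it must be consistent with the argmax link.
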